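# Exact Subdifferential Calculus of Convex Integral Functions: the Optimal Condition on the Domains in Separable Fréchet Spaces

Claude

*Autonomous unpublished manuscript*

We give a closure-free formula for the $\varepsilon$-subdifferential of a convex integral function, in which subgradients of the integrand are integrated along the domain of that function. In separable Fréchet spaces the formula holds under a condition on the domains alone, with no continuity assumption and no integrable minorant. If the measure space is not a finite union of atoms, this condition is also necessary for the formula to hold for all integrands with the given domains. For nonatomic measures and separable Banach spaces, it reduces to a pointwise relative interior condition precisely when the space is reflexive. In Suslin spaces with Suslin dual, the formula holds under a pointwise relative continuity condition.

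**Keywords:** Convex integral functions, normal integrands, subdifferentials, qualification conditions, Fréchet spaces.

**2020 Mathematics Subject Classification:** 49J52, 46N10, 28B20.

## 1. Introduction

There are two kinds of rules for the subdifferential of a sum of two proper lower semicontinuous (lsc) convex functions. The rule of Hiriart-Urruty and Phelps [8] always applies, but it contains a closure. The exact rule needs a qualification, which can be imposed on the domains alone: the relative interior condition in finite dimensions [15, Theorem 23.8], or the Attouch–Brezis condition in Banach spaces [1]. We determine the condition that plays this role for continuous sums
$$I_f(x):=\int_T f_t(x)\,d\mu,\qquad x\in X,$$
where $f$ is a convex normal integrand and $(T,\mathcal E,\mu)$ is a complete $\sigma$-finite measure space. We write
$$D:=\operatorname{dom}I_f,\qquad D_t:=\operatorname{dom}f_t,\qquad Z_t:=\overline{\operatorname{span}}(D_t-D_t),$$
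and always assume $D\neq\emptyset$. Let $\mathcal A_\varepsilon$ be the set of nonnegative measurable functions with integral at most $\varepsilon$.

For Suslin spaces and integrands with an integrable affine minorant, the main theorem of Hantoute and Jourani [7, Theorem 4.2] gives
$$\partial_\varepsilon I_f(x)=\operatorname{cl}^{w^*}\Big(\bigcup_{\varepsilon(\cdot)\in\mathcal A_\varepsilon}\int_T\partial_{\varepsilon(t)}f_t(x)\,d\mu\Big),\qquad \varepsilon>0. \tag{1}$$
Part (ii) of that theorem and [7, Corollary 4.8] remove the closure when $X$ is a separable Banach space and the associated functional on $L^\infty(T,X)$ is norm continuous at a constant function in its domain:
$$\partial_\varepsilon I_f(x)=\bigcup_{\substack{0\le\varepsilon_0\le\varepsilon\\ \varepsilon(\cdot)\in\mathcal A_{\varepsilon-\varepsilon_0}}}\Big(\int_T\partial_{\varepsilon(t)}f_t(x)\,d\mu+\mathrm N^{\varepsilon_0}_D(x)\Big),\qquad\varepsilon\ge0. \tag{2}$$
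Correa, Hantoute and Pérez-Aros [3, Theorem 2] obtain (2), with weak integrals, in Suslin spaces when $I_f$ and all the $f_t$ have points of continuity. This is the closest earlier result we know. Without continuity, the closure-free formulas in [4, Theorem 3] restrict the integrand to finite-dimensional sets and intersect over these sets.

We replace the continuity hypotheses by one of the following conditions.

**(Q)** For every measurable $u:T\to X$ with $u(t)\in Z_t$ a.e., there is a countable set $S\subset D$ such that $u(t)\in\mathbb R_+(D_t-S)$ a.e.

**(R)** For a.e. $t$, the restriction of $f_t$ to the closed affine hull of $D_t$ is finite and continuous at some point of $D$.

Assume that $X$ is a separable Fréchet space and (Q) holds, or that $X$ and $X^*$ are Suslin and (R) holds. Let $I_f(x)$ be finite. We prove that $x^*\in\partial I_f(x)$ if and only if there is a measurable $p$ with
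$$p(t)\in\partial f_t(x)\ \text{ a.e.},\qquad \langle x^*,y-x\rangle\le\int_T\langle p(t),y-x\rangle\,d\mu\quad\text{for all }y\in D. \tag{3}$$
Theorem 4.2 gives the corresponding statement for every $\varepsilon\ge0$. It is formula (2) with the integral tested only on $D-x$. It contains [7, Theorem 4.2(ii) and Corollary 4.8] and, for $X$ and $X^*$ Suslin, [3, Theorem 2].

Suppose now that $X$ is a separable Fréchet space and that $T$ is not a finite union of atoms. Then (Q) cannot be weakened.

* If (Q) fails, there is an integrand $g$ with the same domains as $f$, bounded below by an integrable function, and a minimizer $x$ of $I_g$ such that $\partial g_t(x)=\emptyset$ on a set of positive measure (Theorem 5.1). No other notion of integral can then give an exact formula.
* If $Z_t=X$ a.e., formula (2) itself, with weak integrals, holds for all integrands with the given domains if and only if (Q) holds and $\operatorname{span}(D-D)=X$. For $\varepsilon=0$ we also characterize when the normal cone can be omitted, as it is in [7, Theorem 4.2(i)] (Corollary 5.4).
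* For nonatomic $\mu$, a separable Banach space is reflexive if and only if (Q) and (R) are equivalent for all integrands on it (Theorem 5.5).

Necessity always refers to the class of integrands with prescribed domains. A particular integrand may satisfy the exact formula without (Q). We claim no replacement for (1) when (Q) fails.

The use of a perturbation function together with the Yosida–Hewitt decomposition comes from Rockafellar and Wets [16]. Pennanen and Perkkiö [14] adapted it, in $\mathbb R^n$, to relative continuity in $L^\infty$. Forming an $L^1$-valued operator from the countably additive parts and then representing it pointwise is the method of [3]. Here the perturbation space carries no topology, and under (Q) the continuity of the multiplier is proved afterwards by a category argument. Further results on integral functions and series can be found in [6], [9], [17].

Section 2 fixes the notation. Section 3 decomposes the affine minorants of $I_f$, and Section 4 derives the subdifferential and conjugate formulas. Section 5 proves the necessity of (Q) and compares it with (R).

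## 2. Notation and preliminary results

Throughout, $X$ is a real Hausdorff locally convex space, and both $X$ and its dual $X^*$, with the weak\* topology, are Suslin. This covers all separable Fréchet spaces. When $X$ is Fréchet, we fix seminorms $q_k$ that generate its topology and satisfy $2q_k\le q_{k+1}$.

A *convex normal integrand* is an $\mathcal E\otimes\mathcal B(X)$-measurable function $f:T\times X\to\mathbb R\cup\{+\infty\}$ whose sections $f_t$ are proper, convex and lsc. An integral equals $+\infty$ if the positive part is not integrable, so $D=\operatorname{dom}I_{f^+}$. Each $y\in D$ lies in $D_t$ for a.e. $t$. We abbreviate the function $t\mapsto f_t(u(t))$ to $f(u)$.

The symbol $\partial_\varepsilon$ denotes the usual $\varepsilon$-subdifferential, which is empty where the function is not finite. For $x\in D$,
$$\mathrm N^\varepsilon_D(x):=\{x^*:\langle x^*,y-x\rangle\le\varepsilon\text{ for all }y\in D\},\qquad \mathrm N_D:=\mathrm N_D^0,$$
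and $\sigma_D$ is the support function of $D$.

A measurable $p:T\to X^*$ is *weakly integrable* if $\langle p,y\rangle$ is integrable for every $y\in X$ and $y\mapsto\int_T\langle p,y\rangle d\mu$ is continuous. This functional is denoted by $\text{w-}\!\int_Tp\,d\mu$. The weak integral of a multifunction is the set of weak integrals of its weakly integrable selections.

We use the following standard results.

**(F1)** [2, Theorems III.22 and III.23]. If $\Omega$ is Suslin and $G\in\mathcal E\otimes\mathcal B(\Omega)$, the projection $A$ of $G$ onto $T$ is measurable. There is a sequence of measurable maps $A\to\Omega$ whose values at each $t\in A$ form a dense subset of the section $G_t$.

**(F2)** [2, Theorem III.36]. A map into $X$ or $X^*$ is Borel measurable if and only if it is scalarly measurable, and it is then a pointwise limit of simple maps. In particular, $\langle p(t),u(t)\rangle$, $\langle x^*,u(t)\rangle$ and $\langle p(t),x\rangle$ are measurable in all their variables when $p$ and $u$ are measurable.

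**(F3)** [18]. If $\mu$ is finite, every element of $(L^\infty)^*$ is uniquely the sum of an element of $L^1$ and a singular functional. Singular means that, for every $\delta>0$, the functional vanishes on all functions supported in some set $E$ with $\mu(T\setminus E)<\delta$.

**(F4)** [10, Chapter VII]. If $\mu$ is finite and $B$ is a separable Banach space, every element of $L^1(T,B)^*$ is given by a bounded weak\*-measurable map $T\to B^*$.

We assume $\mu(T)>0$. If $\eta>0$ and $\int_T\eta\,d\mu=1$, replacing $(\mu,f)$ by $(\eta\mu,f/\eta)$ changes neither $I_f$ nor the domains, and it divides subgradients and the errors $\varepsilon(t)$ by $\eta$. We may therefore take $\mu(T)=1$ in the proofs of Sections 3 and 5.

By (F1) we fix measurable maps $(\xi_i,r_i)$, $i\ge1$, whose values form a dense subset of $\operatorname{epi}f_t$. We denote by $L^0(Z)$ the space of classes of measurable maps $u$ with $u(t)\in Z_t$ a.e. It is a module over the ring $L^0$ of real measurable functions.

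**Lemma 2.1.** *Let $\mu(T)=1$.*

(i) *If (R) holds, the continuity points in (R) can be chosen in one countable set $S\subset D$. In particular, (R) implies (Q).*

(ii) *If (Q) holds, then for all $u\in L^0(Z)$ and $\delta>0$ there are $y\in D$ and an integer $m\ge1$ such that*
$$I_{f^+}(y)\le m,\qquad \mu\{\max\nolimits_\pm f(y\pm u/m)>m\}\le\delta. \tag{4}$$

**Proof.** (i) Suslin spaces are hereditarily separable, so $D$ has a countable dense subset $S$. For a.e. $t$ we have $S\subset D_t$, and hence $D\subset\overline{D_t}$. The points at which the restriction in (R) is finite and continuous form a relatively open subset of the closed affine hull of $D_t$. This set meets $D$, so it contains some $y\in S$. Then $\mathbb R_+(D_t-y)=Z_t$.

(ii) Let $S=\{y_1,y_2,\dots\}$ serve in (Q) for both $u$ and $-u$, and let $\bar y_n$ be the mean of $y_1,\dots,y_n$. By convexity, almost every $t$ belongs, for all large $n$, to the measurable set
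$$T_n:=\bigcup_m\{t:\bar y_n\pm u(t)/m\in D_t\}.$$
Choose $n$ with $\mu(T\setminus T_n)<\delta$ and put $y:=\bar y_n$. For $t\in T_n$, the function $f_t$ is bounded above on a segment with center $y$ and direction $u(t)$. Thus (4) holds for large $m$. □

## 3. Affine minorants and duality

The next proposition is the source of all our formulas.

**Proposition 3.1.** *Assume that (R) holds, or that $X$ is Fréchet and (Q) holds. Let $x^*\in X^*$ and $c\in\mathbb R$ satisfy $I_f\ge\langle x^*,\cdot\rangle-c$. Then there is a measurable $p:T\to X^*$ such that, for every $y\in D$, the function*
$$t\mapsto a_t(y):=\langle p(t),y\rangle-f_t^*(p(t))$$
*is integrable and $\int_Ta_t(y)\,d\mu\ge\langle x^*,y\rangle-c$.*

**Proof.** We take $\mu(T)=1$ and subtract $\langle x^*,\cdot\rangle-c$ from every $f_t$. Thus $x^*=0$, $c=0$ and $I_f\ge0$. In particular, $f(y)$ is integrable for $y\in D$. There are four steps.

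*Step 1. We construct an $L^0$-linear map $P:L^0(Z)\to L^0$ and, for each $y\in D$, a measurable function $e_y\ge0$ such that*
$$\int_Te_y\,d\mu\le I_f(y),\qquad Pu\le f(y+u)-f(y)+e_y\ \text{ a.e., for every }u\in L^0(Z). \tag{5}$$

The function
$$v(u):=\inf_{y\in D}\int_Tf(y+u)\,d\mu$$
is convex on $L^0(Z)$, and $0\le v(0)<\infty$. Let $\mathcal U$ be the set of $u\in L^0(Z)$ such that both functions $f^+(y\pm su)$ are integrable for some $y\in D$ and $s>0$. Averaging the points $y$ shows that $\mathcal U$ is a vector space. For measurable $\theta$ with $|\theta|\le1$,
$$f(y+s\theta u)\le\max\nolimits_\pm f^+(y\pm su), \tag{6}$$
so $\mathcal U$ is an $L^\infty$-module.

The domain of $v|_{\mathcal U}$ is absorbing in $\mathcal U$, and $v(0)$ is finite. Hence the directional derivative of $v|_{\mathcal U}$ at $0$ is finite and sublinear. The algebraic Hahn–Banach theorem gives a linear $\Lambda:\mathcal U\to\mathbb R$ with $\Lambda\le v-v(0)\le v$.

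For $u\in\mathcal U$, the functional $\theta\mapsto\Lambda(\theta u)$ is bounded on $L^\infty$ by (6). Let $Pu$ be its $L^1$ part. By the uniqueness in (F3), $P$ is linear and $P(\theta u)=\theta Pu$ for $\theta\in L^\infty$.

Now let $u\in L^0(Z)$. By Lemma 2.1(ii), there are sets $E$ with complement of arbitrarily small measure such that $1_Eu\in\mathcal U$. On each set $E$ with $1_Eu\in\mathcal U$ we put $Pu:=P(1_Eu)$. These definitions agree on intersections, and they extend $P$ to an $L^0$-linear map on $L^0(Z)$.

Fix $y\in D$ and put $d_u:=(Pu+f(y)-f(y+u))^+$. By (F3), the set $\{d_u>0\}$ contains sets $E$, of measure arbitrarily close to its own, such that $1_Eu\in\mathcal U$, $f(y+u)$ is bounded on $E$, and $\Lambda(1_Eu)=\int_EPu\,d\mu$. For these sets,
$$\int_EPu\,d\mu\le v(1_Eu)\le\int_Ef(y+u)\,d\mu+\int_{T\setminus E}f(y)\,d\mu,$$
that is, $\int_Ed_u\,d\mu\le I_f(y)$. By Fatou's lemma, $\int_Td_u\,d\mu\le I_f(y)$.

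The family $(d_u)_u$ is stable under finite maxima, because the maps $u$ can be glued along measurable partitions. Its essential supremum $e_y$ therefore satisfies (5).

*Step 2. There are functions $F_t:Z_t\to[-\infty,+\infty]$, bounded above near $0$ for a.e. $t$, such that*
$$Pu(t)\le F_t(u(t))\ \text{ a.e., for every }u\in L^0(Z). \tag{7}$$

Under (R), take $S$ from Lemma 2.1(i) and put
$$F_t(z):=\inf_{y\in S}\{f_t(y+z)-f_t(y)+e_y(t)\}.$$

Suppose instead that $X$ is Fréchet and (Q) holds. For fixed $k$, consider the measurable sets on which $Pu\ge1$ a.e. for some $u\in L^0(Z)$ with $q_k(u)\le1$. By gluing, this family is stable under countable unions. It thus has an essentially largest member $B_k$, with a corresponding map $u_k$. We choose a representative with $q_k(u_k(t))\le1$ for all $t$.

For every $u$ we have $Pu\le q_k(u)$ a.e. outside $B_k$. Indeed, for $E:=\{Pu>q_k(u)\}$ the map $1_Eu/Pu$ shows that $E\subset B_k$ up to a null set. It therefore suffices to prove that $A:=\bigcap_kB_k$ is negligible. We can then take $F_t:=q_k$, where $k$ is the first index with $t\notin B_k$.

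Suppose that $\delta:=\mu(A)/5>0$. For $\omega\in\Delta:=\{0,1\}^{\mathbb N}$ set
$$u_\omega:=\sum_k\omega_k\,k\,u_k.$$
Since $q_j(ku_k)\le k2^{j-k}$ for $k\ge j$, the series defines an element of $L^0(Z)$, and $\omega\mapsto u_\omega(t)$ is continuous for every $t$.

By lower semicontinuity and Fatou's lemma, the set of pairs $(\omega,y)\in\Delta\times X$ that satisfy (4) with $u=u_\omega$ is closed for each $m$. Its projection $\Delta_m\subset\Delta$ is analytic, so it has the Baire property [11, Theorem 21.6]. The sets $\Delta_m$ cover $\Delta$ by Lemma 2.1(ii). Hence some $\Delta_m$ is comeager in a basic cylinder.

As in the classical argument of Banach and Pettis, we use that changing the $k$-th coordinate is a homeomorphism of this cylinder for all large $k$. For each such $k$, the set $\Delta_m$ therefore contains two points that differ only in the $k$-th coordinate.

Let $\omega\in\Delta_m$, and let $y$ be a corresponding point. Applying (5) to $\pm u_\omega/m$, we get
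$$|Pu_\omega|\le m\,(m+f^-(y)+e_y)$$
outside a set of measure at most $\delta$. Moreover, $\int_T(f^-(y)+e_y)\,d\mu\le I_{f^+}(y)\le m$. By Markov's inequality,
$$|Pu_\omega|\le M:=m^2(1+1/\delta)$$
outside a set of measure at most $2\delta$. Taking the difference for the two points found above gives $k|Pu_k|\le2M$ outside a set of measure at most $4\delta<\mu(A)$. For $k>2M$ this contradicts $Pu_k\ge1$ on $A$.

*Step 3. There is a measurable $p:T\to X^*$ with $Pu=\langle p,u\rangle$ a.e. for every $u\in L^0(Z)$.*

Let $\mathcal Z$ be the rational span of the maps $\xi_i-\xi_1$. Its values at $t$ are dense in $Z_t$. Let $\mathcal Z'\supset\mathcal Z$ be any countable $\mathbb Q$-subspace of $L^0(Z)$. For $t$ outside one null set, the map $z\mapsto(z(t),Pz(t))$ is $\mathbb Q$-linear on $\mathcal Z'$ and satisfies (7).

Since $F_t$ is bounded above near $0$, rational scaling gives a continuous seminorm $q$, depending on $t$, with $|Pz(t)|\le q(z(t))$ for all $z\in\mathcal Z'$. Hence there is a unique continuous linear functional on $Z_t$ that sends $z(t)$ to $Pz(t)$ for all $z\in\mathcal Z'$. It extends to an element of $X^*$.

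Consequently, almost all sections of the measurable set
$$\{(t,z^*):\langle z^*,z(t)\rangle=Pz(t)\text{ for all }z\in\mathcal Z\}$$
are nonempty. Let $p$ be a measurable selection. Given $u$, apply the preceding paragraph to $\mathcal Z'=\mathcal Z+\mathbb Qu$. The resulting functional agrees with $p(t)$ on a dense subset of $Z_t$, so $Pu=\langle p,u\rangle$ a.e.

*Step 4.* Fix $y\in D$ and apply (5) to $u=\xi_i-y$. We obtain
$$\langle p,\xi_i\rangle-r_i\le\langle p,y\rangle-f(y)+e_y\quad\text{a.e.}$$
The supremum over $i$ of the left-hand side is $f_t^*(p(t))$. Together with Fenchel's inequality, this gives
$$f_t(y)-e_y(t)\le a_t(y)\le f_t(y)\quad\text{a.e.}$$
Thus $a_t(y)$ is integrable, and its integral is nonnegative by (5). □

## 4. Exact characterization of the $\varepsilon$-subdifferential of $I_f$

We first explain why the integrals are tested only along $D$. A related example is [4, Example 1].

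**Example 4.1.** Let $T=\,]0,1]$ with Lebesgue measure, $X=\mathbb R$, and $f_t(x):=x/t+x^2/t^3\ge-t/4$. Then $D=\{0\}$ and $\partial I_f(0)=\mathbb R$. The only selection of $\partial f_t(0)$ is $p(t)=1/t$. It is not integrable, so (2) fails. It does satisfy (3) for every $x^*$.

When $I_f(x)\in\mathbb R$ and $\varepsilon\ge0$, let $M_\varepsilon(f,x)$ be the set of $x^*\in X^*$ for which there are $\varepsilon_0\in[0,\varepsilon]$, $\varepsilon(\cdot)\in\mathcal A_{\varepsilon-\varepsilon_0}$ and a measurable $p$ with $p(t)\in\partial_{\varepsilon(t)}f_t(x)$ a.e., such that
$$\langle x^*,y-x\rangle\le\int_T\langle p(t),y-x\rangle\,d\mu+\varepsilon_0\quad\text{for all }y\in D. \tag{8}$$
Since
$$\langle p(t),y-x\rangle\le f_t(y)-f_t(x)+\varepsilon(t), \tag{9}$$
inequality (8) forces $\langle p,y-x\rangle$ to be integrable for every $y\in D$.

**Theorem 4.2.** *Let $f$ be a convex normal integrand. Assume that $X$ is a separable Fréchet space and (Q) holds, or that $X$ and $X^*$ are Suslin and (R) holds. Then*
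$$\partial_\varepsilon I_f(x)=M_\varepsilon(f,x)\quad\text{whenever }I_f(x)\in\mathbb R\text{ and }\varepsilon\ge0. \tag{10}$$

**Proof.** The inclusion "$\supset$" follows by integrating (9).

Let $x^*\in\partial_\varepsilon I_f(x)$ and apply Proposition 3.1 with $c:=\langle x^*,x\rangle-I_f(x)+\varepsilon$. Put $\varepsilon(t):=f_t(x)-a_t(x)\ge0$, so that $p(t)\in\partial_{\varepsilon(t)}f_t(x)$. The inequality of the proposition at $y=x$ shows that $\varepsilon_0:=\varepsilon-\int_T\varepsilon(t)\,d\mu\ge0$. For $y\in D$ it gives
$$\int_T\langle p,y-x\rangle\,d\mu=\int_T(a_t(y)-a_t(x))\,d\mu\ge\langle x^*,y-x\rangle-\varepsilon_0.\qquad\square$$

For instance, (10) holds whenever all the $f_t$ are finite and continuous, whatever the domain of $I_f$. We now return to the usual integrals.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, suppose that $X$ is Fréchet and $\operatorname{span}(D-D)=X$, or that $I_f$ is finite and continuous at some point. Then (2) holds with weak integrals whenever $I_f(x)\in\mathbb R$. Moreover, for $x^*\in\operatorname{dom}(I_f)^*$,*
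$$(I_f)^*(x^*)=\min\Big\{\int_Tf_t^*(p(t))\,d\mu+\sigma_D\Big(x^*-\text{w-}\!\int_Tp\,d\mu\Big):p\text{ weakly integrable}\Big\}.$$

**Proof.** In both cases $D-D$ spans $X$. So, for the maps $p$ in (8) and in Proposition 3.1, $\langle p,y\rangle$ is integrable for all $y\in X$.

In the first case, $y\mapsto\int_T|\langle p,y\rangle|\,d\mu$ is a finite lsc seminorm on a Fréchet space, and hence continuous. In the second case, $y\mapsto\int_T\langle p,y\rangle\,d\mu$ is bounded above by $I_f$ plus a constant, and hence continuous. Thus $p$ is weakly integrable.

Now (8) says that $x^*-\text{w-}\!\int_Tp\,d\mu\in\mathrm N_D^{\varepsilon_0}(x)$, which gives (2). In the conjugate formula, "$\le$" follows from Fenchel's inequality. Proposition 3.1 with $c=(I_f)^*(x^*)$ provides a map $p$ that gives equality. □

**Corollary 4.4.** *Let $X$ be a separable Banach space. Suppose that for every measurable $u:T\to X$ with relatively compact range there are $y\in D$ and $s>0$ with $\int_Tf^+(y+su)\,d\mu<\infty$. Then (2) holds whenever $I_f(x)\in\mathbb R$, with selections that satisfy $\int_T\|p\|\,d\mu<\infty$.*

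**Proof.** Constant maps $u$ show that $\operatorname{span}(D-D)=X$. By tightness, every measurable map into $X$ takes almost all its values in a countable union of compact sets. Hence (Q) holds and Corollary 4.3 applies.

Let $p$ be a weakly integrable selection in (2). By (9) at the points $y+su(t)$, the function $\langle p,u\rangle^+$ is integrable for every measurable $u$ with relatively compact range.

If $\int_T\|p\|\,d\mu=\infty$, there are disjoint sets $E_n$ with $\int_{E_n}\|p\|\,d\mu>n$. Choose simple maps $u_n$ supported in $E_n$ with $\|u_n\|\le1/n$, $\langle p,u_n\rangle\ge0$ and $\int_T\langle p,u_n\rangle\,d\mu\ge1$. The map $\sum_nu_n$ has relatively compact range, a contradiction. □

The continuity hypothesis of [7, Theorem 4.2(ii) and Corollary 4.8] implies the hypothesis of Corollary 4.4. That of [3, Theorem 2] implies (R), because then $\operatorname{int}D\subset\operatorname{int}\overline{D_t}=\operatorname{int}D_t$ a.e. In the next examples all domains have empty interior, so neither earlier result applies.

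**Example 4.5.** (i) Let $X=C([0,1],\ell^2)$, and let $T=[0,1]$ with Lebesgue measure. Let $f$ be any convex normal integrand with
$$D_t=\{x:x(t)\ge0\},\qquad D=\{x:x(t)\ge0\text{ for all }t\},$$
where the order is coordinatewise. Then $D-D=X$. Given a measurable $u$, Lusin's theorem and affine interpolation give $y_n\in D$ with $y_n(t)=(u(t)(t))^-$ outside a set of measure at most $1/n$. At these points $y_n+u(t)\in D_t$. Thus (Q) holds, and so does (2) with weak integrals.

(ii) Let $X=c_0$ and let $D_t=D$ be its positive cone. Compact subsets of $c_0$ are order bounded, so (Q) and (2), with weak integrals, hold for every $\mu$. In general this is not covered by the Attouch–Brezis condition in $L^\infty(T,X)$. Indeed, a map equal to minus the $n$-th unit vector on $E_n$, where the $E_n$ are disjoint and of positive measure, is not the sum of a constant and a nonnegative map.

## 5. Necessity of the qualification condition

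In this section $X$ is a separable Fréchet space and $T$ is not a finite union of atoms. Equivalently, $T$ contains a sequence of disjoint sets $E_n$ of positive measure. Let $\mathcal D(f)$ be the class of convex normal integrands $g$ with $\operatorname{dom}g_t=D_t$ a.e. and $\operatorname{dom}I_g=D$.

**Theorem 5.1.** *Under these assumptions on $X$ and $T$, the following are equivalent.*

(i) *Condition (Q) holds.*

(ii) *Formula (10) holds for every $g\in\mathcal D(f)$.*

(iii) *If $g\in\mathcal D(f)$ is bounded below by an integrable function of $t$ and $0\in\partial I_g(x)$, then $\partial g_t(x)\neq\emptyset$ a.e.*

The proof needs a normalization and two lemmas. We take $\mu(T)=1$. Let $(y_i)$ be a dense sequence in $D$, and choose $\lambda_i>0$ with
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\big(q_i(y_i)+I_{f^+}(y_i)\big)<\infty.$$
The function $I_{f^+}$ is convex and lsc. Hence $\bar x:=\sum_i\lambda_iy_i$ belongs to $D$, and so does $\bar x+s(y_i-y_l)$ for $|s|\le\min\{\lambda_i,\lambda_l\}$. We translate $\bar x$ to $0$ and discard a null set. Then, for all $t$,
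$$0\in D_t,\qquad Y:=\overline{\operatorname{span}}\,D\subset\overline{K_t}\subset Z_t,\qquad\text{where }K_t:=\mathbb R_+D_t. \tag{11}$$

Put $\varphi_t:=(f_t-f_t^+(0))^+$ and $C_t:=\{\varphi_t\le1\}$. Then $\varphi\in\mathcal D(f)$, $\varphi_t(0)=0$ and $K_t=\mathbb R_+C_t$. For $j\ge1$, let $W_j$ be the set of $w\in L^0(Z)$ for which some $y\in X$ satisfies
$$q_j(y)\le1,\qquad\int_T\max\{\varphi(y),\varphi(y+w)\}\,d\mu\le1. \tag{12}$$
The set $W_j$ is convex and stable under multiplication by measurable functions with values in $[0,1]$. It contains all measurable selections of $C_t$. For $y\in D$ and small $s>0$ it contains the constants $sy$ and $-sy$, as one sees by using the points $0$ and $sy$ in (12).

We consider the following property.

**(B)** There are $j\ge1$ and $\gamma>0$ such that, for every $k$, there exist $u_k\in L^0(Z)$ and a measurable $p_k:T\to X^*$ with equicontinuous range satisfying
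$$q_k(u_k)\le1,\qquad\mu\{\langle p_k,u_k\rangle>1/2\}>\gamma,\qquad\sup_{w\in W_j}\int_T\langle p_k,w\rangle^+d\mu\le1.$$

**Lemma 5.2.** *If (Q) fails, then (B) holds.*

**Proof.** *Step 1.* We show that the following statement implies (Q):

(O) For every $j$ there is $k_j$ such that, for all $u\in L^0(Z)$ with $q_{k_j}(u)\le1$ and all $m$, some $w\in W_j$ satisfies $\mu\{q_m(u-w)>1\}\le2^{-j}$.

We use the iteration from Banach's open mapping theorem. We may assume $k_j\ge j$. Fix $u\in L^0(Z)$ and $N\ge1$, and put $z_N:=u/(1+q_{k_N}(u))$. Given $z_j$ with $q_{k_j}(z_j)\le1$, use (O) with $m=k_{j+1}+1$. This gives $w_j\in W_j$ and a set $G_j$ with $\mu(T\setminus G_j)\le2^{-j}$ such that
$$z_{j+1}:=2(z_j-w_j)1_{G_j}\quad\text{satisfies}\quad q_{k_{j+1}}(z_{j+1})\le1.$$
On $G:=\bigcap_{j\ge N}G_j$ we have $z_N/2=\sum_{j\ge N}2^{N-j-1}w_j$.

Let $x_j$ be a point associated with $w_j$ in (12). The series $y:=\sum_{j\ge N}2^{N-j-1}x_j$ converges, and its weights have sum $1$. Convexity and lower semicontinuity give
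$$I_\varphi(y)\le1,\qquad\int_G\varphi(y+z_N/2)\,d\mu\le1.$$
Hence $y\in D$ and $u(t)\in\mathbb R_+(D_t-y)$ a.e. on $G$. Since $\mu(T\setminus G)\le2^{1-N}$, the points $y$ obtained for $N=1,2,\dots$ form the set required in (Q).

*Step 2.* Thus (O) fails for some $j$. Put $\delta:=2^{-j}$ and fix $k$. There are $u$ and $m$ with $q_k(u)\le1$ and $\mu\{q_m(u-w)>1\}>\delta$ for all $w\in W_j$. Replacing $u$ by $0$ on a set of measure at most $\delta/2$, we can arrange that $q_m(u)$ is bounded and
$$\mu\{q_m(u-w)>1\}>\delta/2\quad\text{for all }w\in W_j.$$

Let $\Theta$ be the convex set of measurable $\theta:T\to[0,1]$ with $\int_T\theta\,d\mu\ge1-\delta/8$. For $\theta\in\Theta$, the set $E:=\{\theta\ge1/2\}$ satisfies $\mu(T\setminus E)\le\delta/4$. If $w\in W_j$, then $w':=1_Ew/(2\theta)\in W_j$, and $q_m(2\theta u-w)\ge q_m(u-w')$ on $E$. Therefore
$$\int_Tq_m(2\theta u-w)\,d\mu\ge\delta/4.$$

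Let $\mathcal L$ be the seminormed space of measurable maps $z:T\to X$ with $\int_Tq_m(z)\,d\mu<\infty$. The convex sets $\{2\theta u:\theta\in\Theta\}$ and $W_j\cap\mathcal L$ are at positive distance in $\mathcal L$, and the second contains $0$. We separate their images in $L^1(T,B)$, where $B$ is the completion of $(X/\ker q_m,q_m)$. By (F4), there is a measurable $p:T\to X^*$ with equicontinuous range such that
$$\int_T\langle p,w\rangle\,d\mu\le1<\int_T2\theta\langle p,u\rangle\,d\mu\qquad(w\in W_j\cap\mathcal L,\ \theta\in\Theta).$$

For $w\in W_j$, apply the first inequality to $w1_{\{\langle p,w\rangle>0,\ q_m(w)\le n\}}$ and let $n\to\infty$. This gives $\int_T\langle p,w\rangle^+d\mu\le1$. By the second inequality, the characteristic function of $\{\langle p,u\rangle\le1/2\}$ is not in $\Theta$. Thus (B) holds with $\gamma=\delta/8$. □

**Lemma 5.3.** *Suppose that $\{t:\overline{K_t}\ne Z_t\}$ is not negligible, or that (B) holds. Then there is $g\in\mathcal D(f)$ such that $g\ge-1$, $I_g\ge I_g(0)=0$, and $\partial g_t(0)=\emptyset$ on a set of positive measure.*

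**Proof.** *Case 1: the set $\{t:\overline{K_t}\neq Z_t\}$ is not negligible.* By separation, this set is the projection of
$$\{(t,x^*):\langle x^*,\xi_i(t)\rangle\le0\text{ for all }i,\text{ with strict inequality for some }i\}.$$
By (F1) it is measurable, and there is a measurable selection $\ell$ on it, which we extend by $0$. By (11), $\ell(t)$ vanishes on $Y$. Define
$$g_t(y):=(\varphi_t(y)-1)^++\sum_{n\ge1}\max\{\langle\ell(t),y\rangle,-2^{-n}\}.$$
The series is convex, lsc and at least $-1$. It is nonpositive on $D_t$ and zero on $D$. Hence $g\in\mathcal D(f)$ and $I_g\ge I_g(0)=0$. If $h\in D_t$ and $\langle\ell(t),h\rangle<0$, then $g_t(sh)/s\to-\infty$ as $s\downarrow0$, so $\partial g_t(0)=\emptyset$.

*Case 2: $\overline{K_t}=Z_t$ a.e., and (B) holds.* The nonnegative rational combinations of the $\xi_i(t)$ lie in $K_t$ and are dense in $Z_t$. Approximating $-u_k$ by them, we find measurable maps $h_k$ and sets $A_k$ with $\mu(A_k)>\gamma$ such that
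$$h_k(t)\in K_t,\qquad q_k(h_k)\le2,\qquad\langle p_k,h_k\rangle<-1/2\ \text{ on }A_k.$$
We shrink $A_k$, keeping $\mu(A_k)>\gamma$, and set $h_k=0$ outside it, so that $s_kh_k(t)\in C_t$ for a constant $s_k>0$. Then $s_kh_k\in W_j$, and therefore
$$\int_T\langle p_l,h_k\rangle^+d\mu\le1/s_k\quad\text{for all }l. \tag{13}$$

We define $\ell_n:=\alpha_np_{k_n}$ and $H_n:=h_{k_n}/\alpha_n$ recursively. First choose $0<\alpha_n\le2^{-n}$ with $\alpha_n\le2^{-n}\alpha_is_{k_i}$ for all $i<n$. Then, using equicontinuity, choose $k_n$ so large that $q_n(H_n)\le1$ and $|\langle\ell_i,H_n\rangle|\le2^{-n}$ for all $i<n$. By (13), $\int_T\sum_{i>n}\langle\ell_i,H_n\rangle^+d\mu\le2^{-n}$. Consequently, for a.e. $t$,
$$H_n(t)\to0,\qquad\rho_n(t):=\sum_{i\ne n}\langle\ell_i(t),H_n(t)\rangle^+\to0. \tag{14}$$

Let $\bar\ell_n:=\text{w-}\!\int_T\ell_n\,d\mu\in X^*$. Put $\kappa_t(y):=\langle\bar\ell_n,y\rangle^-/\mu(E_n)$ for $t\in E_n$, and $\kappa_t:=0$ outside $\bigcup_nE_n$. Each $\kappa_t$ is continuous and sublinear. Define the convex normal integrand
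$$g_t(y):=(\varphi_t(y)-1)^++\sum_n\max\{\langle\ell_n(t),y\rangle,-2^{-n}\}+\kappa_t(y).$$
We have $g_t(0)=0$ and $g\ge(\varphi-1)^+-1$. So $\operatorname{dom}g_t\subset D_t$ and $\operatorname{dom}I_g\subset D$.

For the reverse inclusions, put $b_n(t):=\sup_{y\in C_t}\langle\ell_n(t),y\rangle$. By (F1) and gluing, $b_n$ is an increasing limit of functions $\langle\ell_n,w\rangle^+$, with $w$ a measurable selection of $C_t$. Hence $\int_Tb_n\,d\mu\le\alpha_n$ and $\sum_nb_n<\infty$ a.e. It follows that $g_t$ is finite on $D_t$ for a.e. $t$.

If $y\in D$, then $\pm sy\in W_j$ for some $s>0$, so $\int_T|\langle\ell_n,y\rangle|\,d\mu\le2\alpha_n/s$. Thus $I_g(y)<\infty$, and termwise integration gives
$$I_g(y)\ge\sum_n\big(\langle\bar\ell_n,y\rangle+\langle\bar\ell_n,y\rangle^-\big)\ge0.$$

Finally, the set $A:=\limsup_nA_{k_n}$ has measure at least $\gamma$. Let $t\in A$ satisfy (14), and suppose that $x^*\in\partial g_t(0)$. If $t\in A_{k_n}$ and $s>0$ is small enough, then
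$$\langle x^*,H_n(t)\rangle\le g_t(sH_n(t))/s\le-1/2+\rho_n(t)+\kappa_t(H_n(t)).$$
Letting $n\to\infty$ along these indices gives $0\le-1/2$. Hence $\partial g_t(0)=\emptyset$. □

**Proof of Theorem 5.1.** Condition (Q) depends only on the domains, so (i) implies (ii) by Theorem 4.2. Taking $\varepsilon=0$ shows that (ii) implies (iii). Lemmas 5.2 and 5.3 show that (iii) implies (i). □

The assumption on $T$ cannot be dropped. Let $T=\{1,2\}$, let $D_1$ be an infinite-dimensional compact convex subset of a Banach space $X$, and let $D_2=X$. Then (Q) fails. However, $g_2$ is continuous for every $g\in\mathcal D(f)$, so the exact sum rule holds.

We next characterize the validity of the exact formulas written with ordinary weak integrals.

**Corollary 5.4.** *In the setting of Theorem 5.1, assume that $Z_t=X$ a.e.*

(i) *Formula (2), with weak integrals, holds for all $g\in\mathcal D(f)$ and all $x$ with $I_g(x)\in\mathbb R$ if and only if (Q) holds and $\operatorname{span}(D-D)=X$.*

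(ii) *The formula $\partial I_g(x)=\text{w-}\!\int_T\partial g_t(x)\,d\mu$ holds for all such $g$ and $x$ if and only if the two conditions in (i) hold and*
$$\mathrm N_D(x)=\text{w-}\!\int_T\mathrm N_{D_t}(x)\,d\mu\quad\text{for all }x\in D.$$

**Proof.** Sufficiency follows from Corollary 4.3 and, in (ii), from the identity $\partial g_t(x)+\mathrm N_{D_t}(x)=\partial g_t(x)$.

Conversely, either formula implies that $\partial g_t(x)$ has a weakly integrable selection whenever $0\in\partial I_g(x)$. Then (Q) holds by Theorem 5.1, and $\overline{K_t}=X$ a.e. by Lemma 5.3. Put
$$V_j:=\{y:I_\varphi(y)\le1,\ q_j(y)\le1\},\qquad U_j:=\overline{V_j-V_j}.$$

Suppose that some $U_j$ does not absorb a vector $h$. Separation gives $x_n^*\in X^*$ with $|x_n^*|\le2^{-n}$ on $V_j$ and $\langle x_n^*,h\rangle\ge1$. Take pairwise disjoint sets $E_n^+,E_n^-$ of positive measure, and put
$$g_t:=(\varphi_t-1)^++\max\{\pm x_n^*,-2^{-n}\}/\mu(E_n^\pm)\quad\text{for }t\in E_n^\pm,$$
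with $g_t:=(\varphi_t-1)^+$ elsewhere. Then $g\in\mathcal D(f)$ and $I_g\ge I_g(0)=0$. Since $K_t$ is dense, $\partial g_t(0)=\{\pm x_n^*/\mu(E_n^\pm)\}$ a.e. on $E_n^\pm$. No selection is integrable against $h$, a contradiction.

Thus every $U_j$ is a barrel, and hence a neighborhood of $0$. Given $h\in U_1$, we can choose $z_j,z_j'\in V_j$ successively so that
$$h-\sum_{j\le n}2^{1-j}(z_j-z_j')\in2^{-n}U_{n+1}\quad\text{for all }n.$$
Then $h/2=\sum_j2^{-j}z_j-\sum_j2^{-j}z_j'\in D-D$, so $\operatorname{span}(D-D)=X$.

For the last condition in (ii), fix $x\in D$ and use $g_t:=(f_t-f_t^+(x)-1)^+$. Here $\partial g_t(x)=\mathrm N_{D_t}(x)$ a.e. and $\mathrm N_D(x)\subset\partial I_g(x)$. This gives the inclusion "$\subset$", and the opposite one follows by integration. □

For series, that is, for $T=\mathbb N$ with counting measure, (Q) says exactly that $\mathbb R_+(D_n-D)$ is a closed subspace for every $n$. For nonatomic measures the answer depends on the space. In a Fréchet space, (R) is equivalent to
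$$\operatorname{ri}(D_t)\cap D\ne\emptyset\quad\text{a.e.},$$
where $\operatorname{ri}$ is the interior relative to the closed affine hull. For constant closed domains, the next theorem is closely related to Matoušková's theorem [12] that closed convex sets with empty interior in separable reflexive spaces are Haar null.

**Theorem 5.5.** *Let $\mu$ be nonatomic and let $X$ be a separable Banach space. Then (Q) and (R) are equivalent for every convex normal integrand with $D\neq\emptyset$ if and only if $X$ is reflexive.*

**Proof.** Suppose that $X$ is not reflexive. By Matoušková and Stegall [13], there is a closed convex set $K\subset X$ with empty interior that contains a translate of every compact subset of $X$. Let every $f_t$ be the indicator function of $K$. Then $Z_t=X$ and (R) fails. A measurable map takes almost all its values in a union of compact sets $L_n\ni0$. Points $y_n$ with $y_n+L_n\subset K$ belong to $K=D$, so (Q) holds.

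Now let $X$ be reflexive, take $q_k:=2^k\|\cdot\|$, and use the normalization (11). By Lemma 2.1(i), it remains to exclude that (Q) holds while (R) fails. Suppose this happens. By Theorem 5.1 and Lemma 5.3, $\overline{K_t}=Z_t$ a.e. and (B) fails. We reach a contradiction by proving (B).

Since (R) fails, the set of $t$ for which $C_t$ is not a neighborhood of $0$ in $Z_t$ is not negligible. For such $t$ and each $n$, separation in $Z_t$ and a norm-preserving extension give $(x^*,z)$ with
$$\|x^*\|\le1,\quad\sup_{C_t}x^*\le1/n,\quad z\in Z_t,\quad\|z\|\le1,\quad\langle x^*,z\rangle>1/2.$$
These conditions define a measurable subset of $T\times X^*\times X$, because $C_t$ and $Z_t$ have countable dense families of measurable selections. By (F1), there are measurable maps $(\pi_n,z_n)$ that satisfy them on a common set $A$ of positive measure. We extend these maps by $0$. By convexity,
$$\langle\pi_n(t),y\rangle\le(1+\varphi_t(y))/n\quad\text{for all }y\in X. \tag{15}$$

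Hence $\limsup_n\langle\pi_n(t),y\rangle\le0$ for $y\in K_t$. By density and boundedness, $\pi_n(t)\to0$ pointwise on the subspace $Z_t\supset Y$. So the restrictions to $Y$ of the integrals $\int_T\pi_n\,d\mu$ tend to $0$ weak\*, and thus weakly, by reflexivity. Given $N$, Mazur's lemma provides a finite convex combination $\sum_{n\ge N}\beta_n\int_T\pi_n\,d\mu$ whose restriction to $Y$ has norm less than $1/N$.

We now use the approximate Lyapunov argument of Uhl (see [5, Chapter IX]). Since $X^*$ is separable, the $\pi_n$ are Bochner integrable. Approximate the finitely many maps involved by simple maps on a common partition, and split each cell in the proportions $\beta_n$. This gives a finite partition $(T_n)_{n\ge N}$ such that $\pi:=\sum_n1_{T_n}\pi_n$ still has an integral of norm less than $1/N$ on $Y$. With $z:=\sum_n1_{T_n}z_n$, we have $\langle\pi,z\rangle>1/2$ on $A$.

Let $w\in W_1$, and let $y\in D\subset Y$ be as in (12). By (15),
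$$\int_T\langle\pi,w\rangle^+d\mu\le\int_T\langle\pi,y+w\rangle^+d\mu+\int_T\langle\pi,y\rangle^+d\mu-\int_T\langle\pi,y\rangle\,d\mu\le\frac5N.$$
Given $k$, take $N:=5\cdot2^k$, $p_k:=2^k\pi$ and $u_k:=2^{-k}z$. Then (B) holds with $j=1$ and $\gamma=\mu(A)/2$. □

**Example 5.6.** Let $D_t=D$ be the positive cone of $\ell^2$, so that $D_t-D=\ell^2$. For series, (2) holds with weak integrals for all integrands with these domains, by Corollary 4.3. For Lebesgue measure, Theorems 5.1 and 5.5 give an integrand $g$ with the same domains for which $\partial g_t(x)$ is empty on a set of positive measure at a minimizer $x$ of $I_g$. Thus the countable set $S$ in (Q) cannot be replaced by $D$.
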